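# Exact Identification of Smooth Shapes with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many pixels of an $n\times n$ binary image must be inspected to determine all of them, if the image shows a shape with a smooth curved border? We answer this question up to a factor $\log^4 n$. We assume fixed bounds on the feature size and on seven derivatives of the border, and we assume that its curvature has only simple zeros, in a uniform sense. The shape need not be convex, connected, or algebraic. A deterministic polynomial time algorithm identifies every such image exactly with $O(\sqrt n\log^4 n)$ membership queries, all at grid points. Once the fixed bounds are sufficiently generous, $\Omega(\sqrt n)$ queries are necessary, even for convex shapes and even if equivalence queries are allowed. Without the condition on the curvature, $\Omega(n)$ queries are necessary.

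## 1. INTRODUCTION

We study the identification of shapes with curved borders over the grid $\{0,\dots,n-1\}^2$. It is convenient to shrink this grid into the unit square. Thus a *grid point* is a point of $\frac1n\mathbb Z^2$, and the *screen* is $\mathbf G_n:=\{0,\frac1n,\dots,\frac{n-1}n\}^2$.

Fix $0<\rho\le1$. A function $f$ on a compact interval is *$\rho$-regular* if it has seven continuous derivatives and everywhere satisfies

$$|f'|\le2,\qquad |f^{(j)}|\le1/\rho\quad(2\le j\le7),\qquad |f''|+|f'''|\ge\rho. \tag{1}$$

A compact set $\mathscr S\subseteq(0,1)^2$ is *$\rho$-smooth* if the following holds at each of its boundary points. After a rotation of the plane about the origin by a multiple of $\pi/2$, which takes the point to $\mathbf z=\langle z_1,z_2\rangle$, the set coincides in the square $\mathbf z+[-\rho,\rho]^2$ with $\{\langle x,y\rangle\mid y\le f(x)\}$ for some $\rho$-regular $f$ on $[z_1-\rho,z_1+\rho]$. Our concept class is

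$$\mathrm{SMOOTH}^2_{n,\rho}:=\{\mathscr S\cap\mathbf G_n\mid \mathscr S\text{ is $\rho$-smooth}\}.$$

The class grows as $\rho$ decreases. The last condition in (1) permits ordinary inflection points. By compactness, a region in the open unit square bounded by finitely many disjoint simple closed $C^7$ curves is $\rho$-smooth for some $\rho$, provided that the curvature has only simple zeros. This proviso holds for generic smooth curves [BG92].

We work in the model of Angluin [Ang88]. The learner knows $n$ and $\rho$ and must determine an unknown target concept $\mathbf C_{\mathrm T}$ exactly. A *membership query* asks whether a chosen point of the screen belongs to $\mathbf C_{\mathrm T}$. An *equivalence query* proposes a hypothesis and, if it is wrong, receives a point on which it errs. For a class $\mathscr C$, let $\mathrm{MEMB}(\mathscr C)$ be the least worst case number of membership queries that suffices. Let $\text{LC-MEMB}(\mathscr C)$ be the corresponding number when both kinds of query are available.

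Bultman and Maass [BM95] isolated the central difficulty of such problems. A digitized border is a zigzag line of about $n$ pixels, and the learner must get all of them right without probing between grid points. They proved that a halfplane takes $\Theta(\log n)$ membership queries. They also identified convex polygons from one positive point, under restrictions on the angles and edge lengths. Later work treated halfspaces in higher dimensions and intersections of halfspaces [Heg94, CZ13, Zam15]. These results depend on the border being flat.

For a curved border one can follow the contour pixel by pixel, at a cost of order $n$. For a convex shape one can hope to follow the convex hull of its grid points instead, as Har-Peled [Har98] does with an oracle for intersections with lines. However, this hull has $\Theta(n^{2/3})$ vertices already for a disc [BB91]. We know of no earlier algorithm that uses $o(n^{2/3})$ membership queries, even for ellipses with axes of fixed lengths.

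We show that the right exponent for smooth shapes is $1/2$:

$$\Omega(\sqrt n)\ \le\ \text{LC-MEMB}(\mathrm{SMOOTH}^2_{n,\rho})\ \le\ \mathrm{MEMB}(\mathrm{SMOOTH}^2_{n,\rho})\ \le\ O(\sqrt n\log^4n).$$

The upper bound holds for every fixed $\rho$, and the lower bound for every sufficiently small fixed $\rho$. No initial positive point is needed. For small $\rho$ the class has $2^{\Omega(\sqrt n)}$ members, so even arbitrary yes/no questions could save at most a factor $O(\log^4 n)$ over probes of single pixels. In this sense the optimality of membership queries, which [BM95] established for straight borders, extends to curved ones.

In Section 2 we learn a single arc in two stages. The first stage uses grid points that are exceptionally close to the arc to locate it within $O(n^{-2/5})$ pixel widths. The strip that remains still has the area of about $n^{3/5}$ pixels. However, the first stage also determines the second derivative within $O(1/n)$. After subtracting a known function we can therefore regard the arc as concave, and after subtracting another as convex. The second stage infers labels from these two artificial forms of convexity. The main point is that the resulting convex hulls have only $O(\sqrt n\log^2n)$ vertices, whichever grid points have been queried.

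In Section 3 we pass from arcs to shapes and prove the lower bound. Section 4 gives consequences for ellipses and for lossless coding, and discusses the hypotheses.

## 2. LEARNING A SMOOTH ARC WITH MEMBERSHIP QUERIES

Fix $\rho$ and an interval $I\subseteq[-1,1]$ with rational endpoints and positive length at most $1$. Constants in this section may depend on $\rho$ and $I$, but not on $n$ or on the unknown function.

**THEOREM 2.1.** *There is a deterministic algorithm which, for any unknown $\rho$-regular function $f:I\to[-2,2]$, asks $O(\sqrt n\log^4n)$ queries "$y\le f(x)$?" at grid points $\langle x,y\rangle$ with $x\in I$, and determines the answer for all such grid points. Its number of computation steps is polynomial in $n$.*

*Proof.* We may assume that $n$ is large. Call a grid point over $I$ *positive* if $y\le f(x)$, and *negative* otherwise. Divide $I$ into $\lceil n^{1/5}\rceil$ closed *segments* of equal length $w=\Theta(n^{-1/5})$, and assign each column of the grid over $I$ to one segment that contains it.

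We first derive the theorem from two lemmas, whose proofs follow. The first lemma describes the outcome of the first stage.

**LEMMA 2.2.** *There is a number $\theta=\Theta(1/n)$, independent of $f$, with the following property. For each segment $J$, the learner can find with $O(\log n)$ queries a polynomial $P_J$ of degree at most $6$ such that on $J$*

$$|f-P_J|\le\theta w^2,\qquad|f'-P_J'|\le\theta w,\qquad|f''-P_J''|\le\theta.$$

Let $\mathbf T_J$ be the set of grid points in the columns of $J$ with $|y-P_J(x)|\le\theta w^2$, and let $\mathbf T$ be the union of these sets. All grid points over $I$ outside $\mathbf T$ are now classified. Since $2\theta w^2<1/n$, the set $\mathbf T$ has at most one point in each column.

Let $x_J$ be the left endpoint of $J$, and put

$$P_J^\pm(x):=P_J(x)\pm\tfrac\theta2(x-x_J)^2,\qquad g_J^\pm:=f-P_J^\pm,\qquad L:=2\theta w.$$

We omit the index $J$ when it is clear. On $J$ the function $g^+$ is concave, the function $g^-$ is convex, and

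$$|(g^\pm)'|\le L,\qquad|(g^\pm)''|\le2\theta. \tag{2}$$

For $\mathbf A,\mathbf B\subseteq\mathbf T_J$ define the *envelopes*

$$\underline f_{\mathbf A}(x):=P^+(x)+\min_{|\mu|\le L}\ \max_{\langle u,v\rangle\in\mathbf A}\big(v-P^+(u)+\mu(x-u)\big),$$

$$\overline f_{\mathbf B}(x):=P^-(x)+\max_{|\mu|\le L}\ \min_{\langle u,v\rangle\in\mathbf B}\big(v-P^-(u)+\mu(x-u)\big),$$

with $\underline f_\emptyset=-\infty$ and $\overline f_\emptyset=+\infty$. The points of $\mathbf A$ lie on or below $\underline f_{\mathbf A}$, and those of $\mathbf B$ lie on or above $\overline f_{\mathbf B}$. Enlarging the sets can only raise $\underline f_{\mathbf A}$ and lower $\overline f_{\mathbf B}$.

If all points of $\mathbf A$ are positive and all points of $\mathbf B$ are negative, then

$$\underline f_{\mathbf A}\le f<\overline f_{\mathbf B}\quad\text{on }J. \tag{3}$$

For the first inequality take $\mu=(g^+)'(x)$. By concavity, each $\langle u,v\rangle\in\mathbf A$ satisfies $v-P^+(u)\le g^+(u)\le g^+(x)+\mu(u-x)$. For the second take $\mu=(g^-)'(x)$. By convexity, each $\langle u,v\rangle\in\mathbf B$ satisfies $v-P^-(u)>g^-(u)\ge g^-(x)+\mu(u-x)$.

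For nonempty $\mathbf A$, the graph of $\underline f_{\mathbf A}-P^+$ is the upper boundary of the polyhedron

$$\operatorname{conv}\{\langle u,v-P^+(u)\rangle\mid\langle u,v\rangle\in\mathbf A\}+\operatorname{cone}\{\langle1,-L\rangle,\langle-1,-L\rangle\}.$$

Thus this function is concave and piecewise linear, with slopes in $[-L,L]$. Each vertex of the polyhedron comes from a point of $\mathbf A$, which we call a *corner* of $\underline f_{\mathbf A}$. Each linear piece either joins two vertices or is a ray of slope $\pm L$ from one vertex. Symmetrically, $\overline f_{\mathbf B}-P^-$ is convex and piecewise linear, and its corners belong to $\mathbf B$.

**LEMMA 2.3.** *For every choice of sets $\mathbf A_J,\mathbf B_J\subseteq\mathbf T_J$, the envelopes $\underline f_{\mathbf A_J}$ and $\overline f_{\mathbf B_J}$ have $O(\sqrt n\log^2n)$ corners in total, over all segments $J$.*

Fix an integer $K=O(\sqrt n\log^2n)$ that bounds the number of corners plus the number of segments.

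The second stage combines inference of labels, as in [KLMZ17, HJR21], with an $\varepsilon$-net [HW87]. A *lower curve* for $J$ is either $-\infty$ or a function $P^++\alpha$, with $\alpha$ affine, of one of the following two kinds:

- its graph passes through two points of $\mathbf T_J$;
- its graph passes through one point of $\mathbf T_J$, and $\alpha$ has slope $\pm L$.

*Upper curves* are defined in the same way with $+\infty$ and $P^-$. A *cell* consists of all points of some $\mathbf T_J$ that lie in a range of consecutive columns, strictly above one lower curve and strictly below one upper curve. There are $O(n^6)$ cells.

Let $\mathbf A_J$ and $\mathbf B_J$ be the positive and negative points of $\mathbf T_J$ queried so far in the second stage, and let

$$\mathbf U:=\bigcup_J\{\langle x,y\rangle\in\mathbf T_J\mid\underline f_{\mathbf A_J}(x)<y<\overline f_{\mathbf B_J}(x)\}.$$

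By (3), every point outside $\mathbf U$ is classified. The set $\mathbf U$ contains no point queried in this stage, and it can only shrink. Cutting the segments at all corners shows that $\mathbf U$ is always a union of at most $K$ cells.

While $\mathbf U\ne\emptyset$, the learner performs the following round. Call a cell *heavy* if it is contained in $\mathbf U$ and has more than $|\mathbf U|/(2K)$ points. In any nonempty family of heavy cells, some point of $\mathbf U$ belongs to at least a $1/(2K)$ fraction of the members. Greedy selection therefore gives a set of $O(K\log n)$ points of $\mathbf U$ that meets every heavy cell. The learner queries these points.

The new set $\mathbf U'$ is a union of at most $K$ cells. Each of them is contained in $\mathbf U$ and avoids the queried points, so none was heavy. Hence $|\mathbf U'|\le|\mathbf U|/2$, and $\mathbf U$ is empty after $O(\log n)$ rounds. The two stages together use

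$$O(n^{1/5}\log n)+O(K\log^2n)=O(\sqrt n\log^4n)$$

queries. It remains to prove the two lemmas and to bound the computation time. We begin by controlling the inflection points.

**LEMMA 2.4.** *Let $Z$ consist of the endpoints of $I$ and the zeros of $f''$. Then $|Z|=O(1)$, and $|f''(x)|\ge\frac\rho2\operatorname{dist}(x,Z)$ for all $x\in I$.*

*Proof.* Between two zeros of $f''$ there is a zero of $f'''$, at which $|f''|\ge\rho$. Since $|f'''|\le1/\rho$, the two zeros are at least $2\rho^2$ apart. This bounds $|Z|$.

The second claim is clear if $|f''(x)|\ge\rho/2$ or $x\in Z$. Otherwise move from $x$ in the direction in which $|f''|$ decreases. By (1), it keeps decreasing at a rate above $\rho/2$ until a point of $Z$ is reached. This happens within distance $2|f''(x)|/\rho$. ∎

The next lemma supplies the probes of the first stage. Its proof cuts the arc at a shallow angle with a line of rational slope. The idea goes back to the bound of Bambah and Chowla [BC47] for gaps between sums of two squares.

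**LEMMA 2.5.** *For every $\gamma>0$ there is a constant $C_\gamma$ such that the following holds for all large $n$. For every interval $H\subseteq I$ of length at least $\gamma n^{-1/5}$ and every real $t$, some grid point $\langle x,y\rangle$ with $x\in H$ satisfies*

$$|y-f(x)-t|\le C_\gamma n^{-7/5}.$$

*Proof.* We may assume that $H$ has length $h=\gamma n^{-1/5}$. By Lemma 2.4, the middle third of $H$ contains a point $x_0$ with $\kappa:=|f''(x_0)|=\Omega(h)$. Since $f'''$ is bounded, there is a constant $c_1>0$ such that

$$H':=[x_0-2c_1h,\ x_0+2c_1h]\subseteq H,\qquad\kappa/2\le|f''|\le2\kappa\ \text{ on }H'.$$

Changing the signs of $f$, $t$ and $y$ if necessary, we assume that $f''>0$ on $H'$.

On the middle half of $H'$, the values of $f'$ cover an interval of length at least $c_1\kappa h$. They therefore include a multiple of $1/\lceil1/(c_1\kappa h)\rceil$. So this middle half contains a point $x_1$ with $f'(x_1)=a/b$ in lowest terms, where $1\le b=O(1/(\kappa h))$.

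Put $F(x):=f(x)+t-(a/b)x$ and $\ell:=2(\kappa bn)^{-1/2}$. We have $\ell=O((hn)^{-1/2})$ and $b/n=O(h^{-2}n^{-1})$. Both are $o(h)$, so $[x_1,x_1+\ell+b/n]\subseteq H'$.

Since $F'(x_1)=0$, we have $F(x_1+\ell)-F(x_1)\ge\kappa\ell^2/4=1/(bn)$. Hence $F(x_2)=j/(bn)$ for some integer $j$ and some $x_2\in[x_1,x_1+\ell]$.

As $a$ and $b$ are coprime, the line $y=(a/b)x+j/(bn)$ contains grid points at horizontal spacing $b/n$. Take one with $x\in[x_2,x_2+b/n]$. Then

$$|y-f(x)-t|=|F(x)-F(x_2)|\le\frac bn\cdot2\kappa\Big(\ell+\frac bn\Big)=\frac{4\sqrt{\kappa b}}{n^{3/2}}+\frac{2\kappa b^2}{n^2}.$$

Here $\kappa b=O(h^{-1})$ and $\kappa b^2=O(h^{-3})$, so both terms are $O(n^{-7/5})$. ∎

*Proof (of Lemma 2.2).* There is a constant $C_1\ge1$ such that, for every polynomial $P$ of degree at most $6$ and every $E\ge w^7$,

$$|f-P|\le E\ \text{ on }J\quad\Longrightarrow\quad|(f-P)^{(i)}|\le C_1E/w^i\ \text{ on }J\quad(i=1,2). \tag{4}$$

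To see this, let $T$ be the Taylor polynomial of $f$ of degree $6$ at $x_J$. Then $|(f-T)^{(i)}|\le w^{7-i}/\rho$ for $i=0,1,2$. The polynomial $T-P$ is thus $O(E)$ on $J$. Rescaling $J$ to $[0,1]$ and using the equivalence of norms on polynomials of degree at most $6$ gives $(T-P)^{(i)}=O(E/w^i)$. This proves (4).

Let $\xi_0,\dots,\xi_6$ be equally spaced nodes of $J$, including its endpoints. There is an absolute constant $C_2\ge1$ such that a polynomial of degree at most $6$ that is bounded by $1$ at the nodes is bounded by $C_2$ on $J$. Put $\sigma:=1/(16C_2)$. For each $i$ choose an interval $H_i\subseteq J$ of length $\sigma w/C_1$ that contains $\xi_i$. Lemma 2.5 applies to these intervals with a constant $\gamma$. Choose $E_0=\Theta(w^7)$ with

$$E_0\ge4w^7/\rho,\qquad\sigma E_0\ge C_\gamma n^{-7/5}.$$

Suppose that the learner knows a polynomial $P$ of degree at most $6$ for which $g:=f-P$ satisfies $|g|\le E$ on $J$, where $E\ge E_0$. We show that $O(1)$ queries halve this bound.

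By (4), $|g(x)-g(\xi_i)|\le\sigma E$ on $H_i$. For any real $t$, Lemma 2.5 with the shift $t-g(\xi_i)$ therefore shows that some grid point satisfies

$$x\in H_i,\qquad|y-P(x)-t|\le2\sigma E. \tag{5}$$

Condition (5) does not involve $f$, so the learner can find such a point without queries. For every point satisfying (5), the number $y-f(x)$ differs from $t-g(\xi_i)$ by at most $3\sigma E$. The point is thus positive if $t\le g(\xi_i)-3\sigma E$, and negative if $t>g(\xi_i)+3\sigma E$.

For each $i$ and each multiple $t$ of $\sigma E$ in $[-2E,2E]$, the learner queries one point satisfying (5). Let $t_i$ be the largest $t$ that gives a positive point. It exists, and $|t_i-g(\xi_i)|\le4\sigma E$.

Let $R$ and $R^*$ be the polynomials of degree at most $6$ that take the values $t_i$ and $g(\xi_i)$, respectively, at the nodes. Then $|R-R^*|\le4C_2\sigma E=E/4$ on $J$. Since $g^{(7)}=f^{(7)}$, the remainder formula for interpolation gives $|g-R^*|\le w^7/\rho\le E/4$. The known polynomial $P+R$ is therefore within $E/2$ of $f$.

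Starting from $P=0$ and $E=2$, the learner reaches an error of at most $E_0$ after $O(\log n)$ repetitions. By (4), the lemma holds with $\theta:=C_1E_0/w^2=\Theta(w^5)=\Theta(1/n)$. ∎

For Lemma 2.3 we need to count grid points very close to a short arc. We use the determinant method of Bombieri and Pila [BP89], with a column reduction of the kind familiar from Fekete's work on the transfinite diameter [Fek23]. Related counting results are discussed in Remark 4.5.

**LEMMA 2.6.** *Let $\mathbf S\subseteq\mathbb Z^2$ be finite and let $D\ge2$. Suppose that for every monomial $M(X,Y)$ of degree $t\ge1$ there is a real polynomial $R$ of degree less than $t$ with $|M-R|\le D2^{-t}$ on $\mathbf S$. Then $|\mathbf S|=O(\log^2D)$, with an absolute constant.*

*Proof.* Let $m:=|\mathbf S|\ge1$. List all monomials in order of nondecreasing degree. Keep a monomial if its vector of values on $\mathbf S$ is not in the real span of the vectors kept before it. Every function on $\mathbf S$ is the restriction of a polynomial, so exactly $m$ monomials are kept. Their vectors are the columns of a nonsingular integer matrix, whose determinant $\Delta$ satisfies $|\Delta|\ge1$.

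Let $t_1\le\dots\le t_m$ be the degrees of the kept monomials. There are at most $(t+1)^2$ monomials of degree at most $t$. Hence $t_i\ge\sqrt i-1$, and $\sum_it_i\ge\frac23m^{3/2}-m$.

On $\mathbf S$, every polynomial of degree less than $t_i$ is a linear combination of kept monomials that precede the $i$th one. We can thus subtract from each column a combination of the earlier original columns so that the entries of column $i$ become at most $D2^{-t_i}$ in absolute value. The first column already satisfies this bound. These operations preserve $\Delta$, and Hadamard's inequality gives

$$1\le(D\sqrt m)^m\,2^{-\sum_it_i}.$$

It follows that $\frac23\sqrt m-1\le\log_2D+\log_2\sqrt m$, so $\sqrt m=O(\log D)$. ∎

**LEMMA 2.7.** *There is a constant $c>0$ with the following property. Let $x_0\in I$ and $1/n\le\kappa\le1$, and assume that $|f''(x_0)|\ge\kappa$. Let $\alpha$ be an affine function with $|\alpha'|\le1$. Then only $O(\log^2n)$ grid points $\langle x,y\rangle$ with $x\in I$ satisfy*

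$$|x-x_0|\le c\sqrt{\kappa/n},\qquad|y-f(x)-\alpha(x)|\le c\kappa/n^2. \tag{6}$$

*Proof.* We take $c\le1$; the implied constants below do not depend on $c$. Put

$$\mu:=f'(x_0)+\alpha',\qquad\xi:=x-x_0,\qquad z:=y-f(x_0)-\alpha(x_0)-\mu\xi,$$

$$a:=f''(x_0)/2,\qquad b:=f'''(x_0)/6,\qquad\beta:=b/(2a^2).$$

Then $|\mu|\le3$, $|a|\ge\kappa/2$ and $\beta=O(\kappa^{-2})$. At a point satisfying (6), Taylor's formula gives

$$z=a\xi^2+b\xi^3+e,\qquad e=O(c\kappa/n^2).$$

Since $\kappa n\ge1$, it follows that

$$\beta z=\frac b{2a}\xi^2+r,\qquad r:=\beta(b\xi^3+e)=O(c\kappa^{-1/2}n^{-3/2}).$$

In particular $z$ and $\beta z$ are both $O(c/n)$. The choice of $\beta$ makes the cubic terms cancel in the equation of the osculating parabola:

$$(\xi+\beta z)^2-\frac za=2\xi r+(\beta z)^2-\frac ea=O(c/n^2).$$

Now regard

$$u:=n(\xi+\beta z),\qquad v:=n(1+|\beta|)z,\qquad q:=u^2-n^2z/a$$

as polynomials in the integer coordinates $X=nx$ and $Y=ny$. The polynomials $u$, $v$ and $q-u^2$ have degree $1$. At the points satisfying (6), both $v$ and $q$ are $O(c)$. Let $\delta:=1/14$, and fix $c$ so small that at these points

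$$|v|\le\delta,\qquad|q|\le\delta^2.$$

Then also $|u|\le n|\xi|+|v|\le2\sqrt n$.

Up to additive constants,

$$X=u-\frac{\beta}{1+|\beta|}\,v,\qquad Y=\mu X+\frac1{1+|\beta|}\,v.$$

Thus the linear parts of $X$ and $Y$, written in terms of $u$ and $v$, each have coefficients whose absolute values sum to at most $7$. A monomial $M(X,Y)$ of degree $t$ therefore agrees, up to terms of lower degree, with a form $\sum_{j=0}^t d_ju^jv^{t-j}$ in which $\sum_j|d_j|\le7^t$. Replacing $u^2$ by $q$ again changes only terms of lower degree. So for some $R$ of degree less than $t$,

$$M-R=\sum_{j=0}^td_j\,q^{\lfloor j/2\rfloor}\,u^{j\bmod2}\,v^{t-j}.$$

At our points the right side is at most $7^t\cdot2\sqrt n\,\delta^{t-1}=28\sqrt n\cdot2^{-t}$ in absolute value. Lemma 2.6 applies with $D=28\sqrt n$. ∎

*Proof (of Lemma 2.3).* By the symmetry $y\mapsto-y$, it suffices to treat the envelopes $\underline f_{\mathbf A_J}$ with $\mathbf A_J\neq\emptyset$. Write $\varphi:=\underline f_{\mathbf A_J}-P^+$. A corner over $J$ is a grid point with

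$$y=f(x)+\varphi(x)-g^+(x). \tag{7}$$

Let $Z$ be as in Lemma 2.4. Only $O(\sqrt n)$ columns lie within distance $2n^{-1/2}$ of $Z$, and each contains at most one corner. We cover the remaining corners by $O(\sqrt n)$ blocks to which Lemma 2.7 applies. As in Dudley's approximation of convex sets [Dud74], we subdivide according to both position and slope.

Each remaining corner satisfies $\lambda\le\operatorname{dist}(x,Z)<2\lambda$ for some $\lambda=2^{-i}$ in $[n^{-1/2},1]$. Fix $\lambda$, and put

$$h:=\min\{\lambda,w\},\qquad\kappa:=\rho\lambda/2,\qquad m:=\big\lceil C_3\sqrt{hwn/\lambda}\,\big\rceil,$$

where $C_3$ is a large constant. The set of $x\in I$ with $\lambda\le\operatorname{dist}(x,Z)<2\lambda$ is a union of $O(1)$ intervals of length at most $\lambda$. Cutting them at the endpoints of the segments gives $O(\lambda/h)$ intervals $H$. Each lies in one segment and has length at most $h$. On each of them $|f''|\ge\kappa$ by Lemma 2.4, and $1/n\le\kappa\le1$ because $n$ is large.

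Divide $H$ into $m$ equal parts. Also divide $[-L,L]$ into $m$ equal parts, and subdivide $H$ further according to which of these contains the right derivative of $\varphi$. This derivative is monotone, so we obtain at most $2m$ intervals. These are the blocks.

Consider a block that contains a corner, and let $x_0$ be the abscissa of its leftmost corner. Let $\alpha$ be the affine function that has the same value and right derivative as $\varphi-g^+$ at $x_0$. Then $|\alpha'|\le2L\le1$. Every corner $\langle x,y\rangle$ in the block satisfies

$$0\le x-x_0\le\frac hm\le\frac1{C_3}\sqrt{\frac\lambda n},$$

since $h\le w$. By (2) and (7) it also satisfies

$$|y-f(x)-\alpha(x)|\le\frac{2L}m\cdot\frac hm+\theta\Big(\frac hm\Big)^2\le\frac{5\theta wh}{m^2}\le\frac{5\theta\lambda}{C_3^2\,n}.$$

Because $\theta=O(1/n)$, a sufficiently large $C_3$ makes these two bounds imply (6). Each block thus contains $O(\log^2n)$ corners.

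We have $hwn/\lambda\ge w^2n\ge1$, so $m=O(\sqrt{hwn/\lambda})$. The number of blocks for a given $\lambda$ is therefore

$$O(m\lambda/h)=O\big(\sqrt{\lambda wn/h}\big)=O\big(\sqrt{n\max\{\lambda,w\}}\big).$$

The values $\lambda\ge w$ contribute a geometric series with sum $O(\sqrt n)$. The other values contribute $O(\sqrt{wn}\log n)=o(\sqrt n)$. This proves Lemma 2.3. ∎

Finally we count computation steps. All constants can be chosen rational. Each $P_J$ is then a sum of $O(\log n)$ interpolation polynomials whose coefficients are rationals of $O(\log n)$ bits. A point satisfying (5) is found by scanning $O(n)$ columns. The envelopes are obtained from planar convex hulls, and the greedy selection runs over $O(n^6)$ cells of size $O(n)$. All of this takes time polynomial in $n$, and Theorem 2.1 is proved. ∎

## 3. EXACT IDENTIFICATION OF SMOOTH SHAPES

A smooth shape can be assembled from a bounded number of arcs. The learner does not know where they are or how they are oriented, but it can try all possibilities and then compare the results. This comparison is the device of [BM95, Claim 3.4].

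**THEOREM 3.1.** *For every fixed $0<\rho\le1$ there is a deterministic algorithm that identifies any $\mathbf C_{\mathrm T}\in\mathrm{SMOOTH}^2_{n,\rho}$ with $O(\sqrt n\log^4n)$ membership queries and a number of computation steps polynomial in $n$.*

*Proof.* Let $\mathbf C_{\mathrm T}=\mathscr S\cap\mathbf G_n$, where $\mathscr S$ is $\rho$-smooth. By decreasing $\rho$ we may assume that $1/\rho$ is an integer. Divide $[0,1]^2$ into $O(1)$ closed squares of side $s:=\rho/4$. It suffices to classify the grid points in one such square $\mathscr Q$.

If $\mathscr Q$ contains no boundary point of $\mathscr S$, then it is contained in $\mathscr S$ or disjoint from it. Otherwise let $\mathbf z\in\mathscr Q$ be a boundary point, and apply the rotation provided by the definition of $\rho$-smoothness. This rotation preserves $\frac1n\mathbb Z^2$.

In the new coordinates write $\mathscr Q=I\times[y_0,y_0+s]$, and let $f$ describe the border near $\mathbf z$. We have $f(z_1)=z_2$ and $|f'|\le2$. Hence $|f|\le2$ on $I$, and the graph of $f$ over $I$ lies in

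$$\mathscr Q^+:=I\times[y_0-2s,\ y_0+3s]\ \subseteq\ \mathbf z+[-\rho,\rho]^2.$$

We can now answer the query "$y\le f(x)$?" for every grid point over $I$. The answer is "yes" below $\mathscr Q^+$ and "no" above it. Inside $\mathscr Q^+$ it is the answer to a membership query, except that points off the screen are known to be outside $\mathscr S$. Given the correct rotation, Theorem 2.1 therefore classifies the grid points of $\mathscr Q$.

The learner runs this procedure for all four rotations. It abandons a run that cannot continue or that exceeds the query or time bound of Theorem 2.1. Together with the two constant classifications, this leaves at most six candidates for $\mathscr Q$, and one of them is correct. As long as two candidates differ at a grid point, the label of that point eliminates one of them. Five more queries suffice. ∎

The lower bound comes from the grid points on a parabola, which can be removed from a smooth shape independently of one another.

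**THEOREM 3.2.** *There are absolute constants $\rho_0,\tau>0$ such that, for all $\rho\le\rho_0$ and all large $n$,*

$$\text{LC-MEMB}(\mathrm{SMOOTH}^2_{n,\rho})\ge\tau\sqrt n\qquad\text{and}\qquad\log_2|\mathrm{SMOOTH}^2_{n,\rho}|\ge\tau\sqrt n.$$

*Both bounds hold already for convex shapes with a $C^\infty$ border of positive curvature. The first holds even if equivalence queries may propose arbitrary subsets of the screen.*

*Proof.* Take the disc of radius $1/8$ whose top point is the origin. Near that point its border is $y=-4x^2+d(x)$, where $d^{(i)}(x)=O(|x|^{4-i})$ for $i\le2$. Let $\chi$ be a $C^\infty$ function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Replace $d(x)$ by $(1-\chi(x/\tau))d(x)$. This changes the second derivative by $O(\tau^2)$. For a small constant $\tau$ we thus obtain a convex shape $\mathscr S_0$ with a $C^\infty$ border of positive curvature that contains the arc $y=-4x^2$, $|x|\le\tau$.

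At each boundary point, one of the four rotations places $\mathscr S_0$ locally below a graph with $|f'|\le1$ and $f''\ne0$ at that point. By compactness there is a $\rho_0>0$ with the following property. Every shape in $(0,1)^2$ whose border is sufficiently $C^7$-close to a translate of the border of $\mathscr S_0$ is $\rho_0$-smooth, and is convex with positive curvature.

Let $k:=\lfloor\sqrt n\rfloor$, and let $\mathbf z$ be a grid point nearest to the center of the unit square. Let $\mathscr S_n$ be the image of $\mathscr S_0$ under

$$\langle x,y\rangle\mapsto\mathbf z+\langle kx/\sqrt n,\ y\rangle.$$

The linear part of this map tends to the identity. The border of $\mathscr S_n$ contains the set of grid points

$$\mathbf D:=\{\mathbf z+\langle kt/n,\ -4t^2/n\rangle\mid t\in\mathbb Z,\ |t|\le\tau\sqrt n\},$$

and $|\mathbf D|\ge\tau\sqrt n$.

Given $\mathbf D'\subseteq\mathbf D$, lower the border at each point of $\mathbf D'$ by a $C^\infty$ bump whose support meets no other column. If the bumps are small enough, the shape remains $\rho_0$-smooth with positive curvature, and it loses exactly the grid points in $\mathbf D'$. This gives $2^{|\mathbf D|}$ concepts that agree outside $\mathbf D$ and realize all classifications of $\mathbf D$.

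An adversary now fixes at most one point of $\mathbf D$ per query. It answers a membership query at an undecided point arbitrarily. It answers an equivalence query by making some undecided point a counterexample. The target is not determined until $|\mathbf D|$ queries have been asked. ∎

## 4. ELLIPSES, CODES, AND OTHER CLASSES OF SHAPES

**COROLLARY 4.1.** *Fix $r>0$. The grid points of any filled ellipse in $(0,1)^2$ with both semiaxes at least $r$, in any position, can be identified with $O(\sqrt n\log^4n)$ membership queries.*

*Proof.* Up to translation these ellipses belong to a compact family of curves of positive curvature. They are therefore $\rho$-smooth for a common $\rho$, and Theorem 3.1 applies. ∎

For a disc, the learner thus finds all $\Theta(n^{2/3})$ vertices of the convex hull of the positive points while probing only a vanishing fraction of them.

**COROLLARY 4.2.** *For fixed $\rho$, every image in $\mathrm{SMOOTH}^2_{n,\rho}$ has a lossless code of $O(\sqrt n\log^4n)$ bits. The code can be computed from the image, and decoded, in time polynomial in $n$. For $\rho\le\rho_0$, every lossless code needs $\Omega(\sqrt n)$ bits in the worst case.*

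*Proof.* Use as the code the sequence of answers received by the algorithm of Theorem 3.1. The decoder runs the same algorithm on these answers. The lower bound follows from the count in Theorem 3.2. ∎

*Remark 4.3.* The last condition in (1) cannot be omitted. Without it, for small $\rho$, a smooth shape may have a straight side of constant length along a row of the grid. The bumps in the proof of Theorem 3.2 then remove any subset of the $\Omega(n)$ grid points on that side, so $\Omega(n)$ queries are needed.

Nor can convexity take the place of smoothness. The screen contains a convex grid polygon with $\Omega(n^{2/3})$ vertices [Jar26]. Deleting any set of vertices from its grid points leaves the grid points of a convex set. Convex sets therefore require $\Omega(n^{2/3})$ queries.

*Remark 4.4.* For membership queries alone, the lower bound does not depend on having infinitely many parameters. Let $I=[0,1/2]$ and $k=\lfloor\sqrt n\rfloor$. For each integer $t$ with $kt/n\in I$, consider

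$$f_t(x):=-(n/k^2)x^2-\varepsilon(x-kt/n)^2,$$

where $\varepsilon>0$ is sufficiently small. For large $n$ these parabolas are $\frac13$-regular. Among the points $\langle kj/n,-j^2/n\rangle$ over $I$, only the one with $j=t$ is positive. All other grid points over $I$ have labels that do not depend on $t$. Finding $t$ takes $\Omega(\sqrt n)$ queries, so Theorem 2.1 is tight up to logarithmic factors already for quadratic polynomials.

Even discs admit no polylogarithmic bound. Let $N$ be the product of the first $m$ primes congruent to $1$ modulo $4$, with $m$ maximal subject to $N\le(n/4)^2$. Then $m=\Theta(\log n/\log\log n)$. Multiply $N$ by a power of $4$ so that $n/8<\sqrt N\le n/4$. A circle of radius $\sqrt N/n$ around a central grid point passes through $2^{m+2}$ grid points. Shrinking the disc slightly towards one of them keeps that point and all interior grid points, and loses the others. Hence discs of radius between $1/10$ and $1/4$ require $n^{\Omega(1/\log\log n)}$ membership queries.

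*Remark 4.5.* The counting in Section 2 belongs to a long line of work. Jarník [Jar26] proved that a strictly convex curve in the unit square passes through $O(n^{2/3})$ grid points. For a fixed such curve, Swinnerton-Dyer [Swi74] obtained $O(n^{3/5+\varepsilon})$ in the $C^3$ case, and Bombieri and Pila [BP89] obtained $O(n^{1/2+\varepsilon})$ in the $C^\infty$ case; see [BL23] for an exposition. Huxley [Hux07] counts points close to a curve under additional differential conditions, and Cilleruelo and Córdoba [CC92] treat short arcs of circles. A recent preprint [Lat27] concerns strictly convex $C^4$ graphs, and we claim no priority for what Lemma 2.7 implies about the points on a single $C^4$ curve.

Counting the points on the target curve does not by itself yield a learning algorithm. The learner does not know that curve, and the points that it must probe usually lie off it. Lemmas 2.2 and 2.3 close this gap. Active learning of smooth borders has also been studied in statistics [CN08], where queries range over the continuum and the goal is approximation.

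*Remark 4.6.* Several questions remain open. We have not closed the gap of $\log^4n$ between Theorems 3.1 and 3.2, and we have not determined the complexity of discs. We also do not know whether seven derivatives are necessary. They are used only in Lemma 2.2, where segments of length $w$ allow an accuracy of about $w^7$ in $f$ and $w^5$ in $f''$. Lemma 2.5 provides this accuracy at $w\approx n^{-1/5}$, which gives exactly the bound $\theta=O(1/n)$ that Lemma 2.3 needs.

## REFERENCES

[Ang88] Angluin, D. (1988), Queries and concept learning, *Mach. Learning* **2**, 319–342.

[BB91] Balog, A., and Bárány, I. (1991), On the convex hull of the integer points in a disc, *in* "Proc. 7th Symposium on Computational Geometry," pp. 162–165.

[BC47] Bambah, R. P., and Chowla, S. (1947), On numbers which can be expressed as a sum of two squares, *Proc. Nat. Inst. Sci. India* **13**, 101–103.

[BG92] Bruce, J. W., and Giblin, P. J. (1992), "Curves and Singularities," 2nd ed., Cambridge Univ. Press.

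[BL23] Bloom, T. F., and Lichtman, J. D. (2023), The Bombieri–Pila determinant method, arXiv:2312.12890.

[BM95] Bultman, W. J., and Maass, W. (1995), Fast identification of geometric objects with membership queries, *Inform. and Comput.* **118**, 48–64.

[BP89] Bombieri, E., and Pila, J. (1989), The number of integral points on arcs and ovals, *Duke Math. J.* **59**, 337–357.

[CC92] Cilleruelo, J., and Córdoba, A. (1992), Trigonometric polynomials and lattice points, *Proc. Amer. Math. Soc.* **115**, 899–905.

[CN08] Castro, R. M., and Nowak, R. D. (2008), Minimax bounds for active learning, *IEEE Trans. Inform. Theory* **54**, 2339–2353.

[CZ13] Chirkov, A. Yu., and Zolotykh, N. Yu. (2013), On the number of irreducible points in polyhedra, arXiv:1306.4289.

[Dud74] Dudley, R. M. (1974), Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10**, 227–236.

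[Fek23] Fekete, M. (1923), Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten, *Math. Z.* **17**, 228–249.

[Har98] Har-Peled, S. (1998), An output sensitive algorithm for discrete convex hulls, *Comput. Geom.* **10**, 125–138; also arXiv:2601.00392.

[Heg94] Hegedüs, T. (1994), Geometrical concept learning and convex polytopes, *in* "Proc. 7th Conference on Computational Learning Theory," pp. 228–236.

[HJR21] Har-Peled, S., Jones, M., and Rahul, S. (2021), Active-learning a convex body in low dimensions, *Algorithmica* **83**, 1885–1917.

[Hux07] Huxley, M. N. (2007), The integer points in a plane curve, *Funct. Approx. Comment. Math.* **37**, 213–231.

[HW87] Haussler, D., and Welzl, E. (1987), $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* **2**, 127–151.

[Jar26] Jarník, V. (1926), Über die Gitterpunkte auf konvexen Kurven, *Math. Z.* **24**, 500–518.

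[KLMZ17] Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017), Active classification with comparison queries, *in* "Proc. 58th Symposium on Foundations of Computer Science," pp. 355–366.

[Lat27] Lattice points on strictly convex $C^4$ graphs (2027), preprint, arXiv:2612.42159.

[Swi74] Swinnerton-Dyer, H. P. F. (1974), The number of lattice points on a convex curve, *J. Number Theory* **6**, 128–135.

[Zam15] Zamaraeva, E. (2015), On teaching sets of $k$-threshold functions, arXiv:1502.04340.
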